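# Sieve M-estimation on Kolmogorov neighborhoods: minimax rates, the corners of the Huber score and the limits of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regression on a regular grid of $n$ points in $[0,1]^d$, when the joint law of response and covariate lies within Kolmogorov distance $\eta$ of a model with standard normal errors and an $s$-Hölder regression function. The minimax mean squared error has order $n^{-2s/(2s+d)}+\eta^{2s/(s+d)}$, and sieve M-estimators with a smooth bounded score attain it. For $\eta\ge1/n$, the Huber score with a fixed tuning constant costs an additional $\eta^{4/(d+1)}$ on every sieve closed under addition of constants, convex or not. This term is sharp, and it makes the Huber score suboptimal when $d\ge2$ and $s>2d/(d-1)$. We then let both $s$ and $\eta$ be unknown, given upper bounds on $s$ and on the Hölder norm. One estimator keeps the minimax rate for every $\eta$ if $s<d/2$, and for every $s$ if $\eta$ is below a small multiple of $(n^3\log n)^{-1/4}$. For $s>d/2$, this threshold is sharp among estimators that adapt to smoothness on clean data. For $\eta\ge n^{-3/4+\varepsilon}$, their best risk is the minimax rate plus a term of order $\eta+(\log n/n)^{1/2}$.

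**MSC2020 subject classifications:** Primary 62G35, 62G08; secondary 62C20.

**Keywords and phrases:** Adaptation, discrepancy, Huber loss function, Kolmogorov distance, minimax rate.

## 1. Introduction

A sieve M-estimator minimizes an empirical loss over a space of functions whose dimension grows with the sample size. When the loss has a bounded derivative, one expects the estimator to tolerate small departures from the model; see Hampel et al. [7] for the parametric theory.

Bodelet and La Vecchia [2] develop this idea for possibly non-convex sieves, with an application to functional magnetic resonance imaging (fMRI). They fix the design and let the joint law of response and covariate move within Kolmogorov distance $\eta$ of the reference law. From the influence function on a fixed sieve, they conclude that the Huber estimator has error $O_P(\eta+\delta_n+\Delta_n)$, where $\delta_n$ and $\Delta_n$ are the estimation and approximation errors.

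These neighborhoods raise three questions: (i) how accurately can any method estimate the regression function on them; (ii) does the Huber loss reach that accuracy; (iii) can the sieve be selected from the data without losing it? We answer them for Hölder classes, a regular design and normal reference errors.

Section 2 previews the results and Section 3 gives the setting. Section 4 treats (i) and (ii), and Section 5 treats (iii). Section 6 returns to the factor model of [2], and Section 7 lists open problems. The proofs are in the Appendix.

## 2. Motivation and preview of the results

### 2.1. Departures from the reference model

A Kolmogorov neighborhood of radius $\eta$ contains gross errors occurring at rate $\eta$. It also contains departures that cancel when averaged over axis-parallel boxes. One example is a pattern of fine stripes added to an image. Another is a narrow ripple in the error density. If the regression function has a slope, the ripple lies obliquely in the space of covariate and response, and boxes barely detect it. Stripes determine the minimax rate, while ripples determine the rate of the Huber estimator.

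Work on robust nonparametric estimation has concentrated on gross errors, whose cost in mean squared error is typically $\eta^2$; see Chen et al. [4] and Du et al. [6], and Li and Neykov [11] for recent minimax theory. The exponent $s/(s+d)$ is familiar from pointwise and uniform losses, as in Liu and Gao [12] and Zhao and Wan [18]. Donoho and Liu [5] study Kolmogorov neighborhoods of parametric models. We know of no minimax theory for the joint neighborhoods of [2].

Adaptation to $\eta$ alone is possible in great generality (Jain et al. [8]). In contrast, Liu and Gao [12] show that, for a density at a point under arbitrary contamination, one cannot adapt to both $\eta$ and the smoothness. Our problem falls in between: joint adaptation is possible up to a sharp boundary.

### 2.2. The rates at a glance

Put
$$\rho_n(s,\eta)=n^{-2s/(2s+d)}+\eta^{2s/(s+d)},\qquad \eta_n^*=(n^3\log n)^{-1/4}.$$
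In the setting of Section 3, the best attainable mean squared errors have the following orders.

| Estimators | Radius | Best risk |
|---|---|---|
| All, with $s,\eta$ known | $0\le\eta\le1$ | $\rho_n$ |
| Huber sieve M-estimators, fixed tuning constant | $1/n\le\eta\le1$ | $\rho_n+\eta^{4/(d+1)}$ |
| Adaptive on clean data | $\eta\le a\eta_n^*$, $a$ small | $\rho_n$ |
| Adaptive on clean data | $n^{-3/4+\varepsilon}\le\eta\le1$ | $\rho_n+\eta+(\log n/n)^{1/2}$ |

The radius $\eta_n^*$ is far below $n^{-1/2}$, the sampling error of the Kolmogorov distance itself.

## 3. Setting

### 3.1. Notation and basic notions

The covariates $x_1,\dots,x_n$ form the grid $\{1/N,\dots,1\}^d$, where $N$ is a power of two and $n=N^d$. We write $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$, with norm $\|\cdot\|_n$. The responses $y_i$ are independent, with distribution functions $F_i$ and joint law $P$. Under the reference law $P_g$, we have $y_i=g(x_i)+\epsilon_i$ with $\epsilon_i$ standard normal. The normal distribution function and density are $\Phi$ and $\phi$.

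The Kolmogorov distance compares the joint distribution functions of response and covariate:
$$d_K(P,P')=\sup_{t,x}\Big|\frac1n\sum_{x_i\le x}\{F_i(t)-F_i'(t)\}\Big|,$$
where $x_i\le x$ is meant coordinatewise. This is how we read [2, Section 3.2]. Let $\mathcal V_\eta(g)=\{P:d_K(P,P_g)\le\eta\}$, for $0\le\eta\le1$.

Fix $M>0$ and an integer $r\ge d$, and let $0<s\le r$. The class $\mathcal H^s$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\lfloor s\rfloor$ are continuous and bounded by $M$. If $s$ is not an integer, those of order $\lfloor s\rfloor$ must also be $(s-\lfloor s\rfloor)$-Hölder with constant $M$, for the maximum norm. The risk is
$$R_n(\hat g;s,\eta)=\sup_{g_0\in\mathcal H^s}\ \sup_{P\in\mathcal V_\eta(g_0)}E_P\|\hat g-g_0\|_n^2 .$$
The letters $C$ and $a$ denote positive constants that may change from line to line. They may depend on $d,r,s,M$ and the score, but not on $n$, $\eta$ or the size of the sieve. All statements hold for $n$ large enough.

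### 3.2. The sieve and the estimators

For $S=2^{kd}\le n$, divide $(0,1]^d$ into $S$ dyadic cells of side $\ell=S^{-1/d}$. The sieve $\mathcal G_S$ consists of the functions that are, on each cell, polynomials of degree less than $r$ in each variable. Given a score $\psi=\gamma'$, we minimize $\sum_i\gamma\{y_i-g(x_i)\}$ over $\mathcal G_S$ and clip a minimizer to $[-M,M]$. The result is $\hat g_S$.

We compare the Huber score $\psi_c(t)=\max\{-c,\min(t,c)\}$, for a fixed $c>0$, with the following class.

**Definition 1** (Smooth score). *A score is smooth if it is odd, non-decreasing and non-constant, and its derivatives of orders $1,\dots,d+1$ are continuous and integrable.*

Examples are $\tanh$ and the convolution of $\psi_c$ with a fixed smooth symmetric density of compact support.

We use two standard facts about a cell $Q$. Let $\|\cdot\|_Q$ be the root mean square over its grid points, and let $\alpha$ range over $\{0,1\}^d$. First, every element of $\mathcal G_S$ agrees at those points with a polynomial $w$ such that
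$$\ell^{|\alpha|}\sup_Q|\partial^\alpha w|\le C\|w\|_Q. \tag{3.1}$$
Indeed, with $p$ points per side, take degrees below $\min(p,r)$ and rescale $Q$ to the unit cube. The discrete norms are then norms on a finite-dimensional space, and they converge to the $L_2$ norm as $p\to\infty$. Second, a Taylor polynomial $v^*$ of $g_0\in\mathcal H^s$, of degree $\lceil s\rceil-1$, satisfies on $Q$
$$|g_0-v^*|\le C\ell^s,\qquad \ell^{|\alpha|}|\partial^\alpha v^*|\le C\ell\quad(\alpha\ne0). \tag{3.2}$$

### 3.3. Tools for the theoretical construction

For $z\in\mathbb R^n$, let $\|z\|_*$ be the maximum of $|n^{-1}\sum_{x_i\in B}z_i|$ over axis-parallel boxes $B$. By inclusion and exclusion, any $P\in\mathcal V_\eta(g_0)$ satisfies
$$\big\|\big(F_i(t)-F_i^0(t)\big)_i\big\|_*\le2^d\eta\quad\text{for all }t,\qquad F_i^0(t)=\Phi\{t-g_0(x_i)\}. \tag{3.3}$$
The upper bounds combine (3.3) with the Koksma–Hlawka inequality (see Niederreiter [13]), in the following form.

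**Lemma 1.** *Let $Q_\alpha$ be the face of a cell $Q$, through its upper corner, along which the coordinates with $\alpha_l=1$ vary. If $v$ has $d$ continuous derivatives, then*
$$\Big|\frac1n\sum_{x_i\in Q}v(x_i)z_i\Big|\le\|z\|_*\sum_{\alpha\in\{0,1\}^d}\int_{Q_\alpha}|\partial^\alpha v|.$$
*For $\alpha=0$, the integral means evaluation at the corner.*

Most of the lower bounds use stripes.

**Lemma 2.** *Let $g(x)=h\sin\{2\pi m(x^{(1)}+\dots+x^{(d)})\}$, where $h>0$ and $m\le N/4$ is a power of two.*

*(a) We have $\|g\|_n^2=h^2/2$. Also $g\in\mathcal H^s$ if $h\le a_0m^{-s}$, where $a_0=M/\{2d(2\pi)^r\}$.*

*(b) We have $d_K(P_g,P_{-g})\le Chm^{-d}$ and $d_K(P_g,P_0)\le C(hm^{-d}+h^2)$.*

*(c) There is a law $\tilde P$ of independent responses with $d_K(\tilde P,P_0)\le Chm^{-d}$ such that, for every event $A$,*
$$\tilde P(A)^2\le e^{nh^4}P_g(A),\qquad P_g(A)^2\le e^{nh^4}\tilde P(A).$$

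## 4. Minimax rates and the choice of the score

The next lemma measures how far contamination can move an estimating equation.

**Lemma 3** (Basic inequality). *Let $P\in\mathcal V_\eta(g_0)$, $S\eta\le1$ and $0<\omega\le1$. On a cell $Q$, let $v,w$ be polynomials with $\ell^{|\alpha|}|\partial^\alpha w|\le C$ for all $\alpha$, and $\ell^{|\alpha|}|\partial^\alpha v|\le C\omega$ for $\alpha\neq0$. Put*
$$T(\psi)=\frac Sn\sum_{x_i\in Q}w(x_i)\int\psi\{y-v(x_i)\}\,d(F_i-F_i^0)(y).$$
*Then $|T(\psi)|\le CS\eta$ for a smooth score, and $|T(\psi_c)|\le C\{S\eta+(S\eta\omega^d)^{2/(d+1)}\}$.*

**Theorem 1.** *(a) For a smooth score,*
$$R_n(\hat g_S;s,\eta)\le C\big(S^{-2s/d}+S/n+S^2\eta^2\big).$$
*In particular, the risk is at most $C\rho_n(s,\eta)$ when*
$$S\asymp\min\{n^{d/(2s+d)},\ \eta^{-d/(s+d)}\}. \tag{4.1}$$

*(b) Every estimator satisfies $R_n(\hat g;s,\eta)\ge a\rho_n(s,\eta)$.*

Contamination therefore limits the useful size of a sieve, however large the sample is. The lower bound $\eta^{s/(s+d)}$ on the error comes from two regression functions compatible with the same law of the data, so it also holds in probability. Hence no estimator satisfies a bound $O_P(\eta+\delta_n+\Delta_n)$ with $\delta_n,\Delta_n\to0$, uniformly on these neighborhoods. The results of [2] under the reference model are not affected.

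**Theorem 2.** *(a) For the Huber score,*
$$R_n(\hat g_S;s,\eta)\le C\big(S^{-2s/d}+S/n+S^2\eta^2+\eta^{4/(d+1)}\big).$$

*(b) Let $\hat g$ minimize the Huber criterion, with fixed $c$, over any set of functions closed under addition of constants. The set may be non-convex and may depend on the data. For $1/n\le\eta\le1$, both $\hat g$ and its clipped version have risk at least $a\eta^{4/(d+1)}$. This bound is reached with a linear $g_0$ and i.i.d. errors whose density lies between $\phi/2$ and $3\phi/2$.*

Thus the Huber score attains the minimax rate for all radii in $[1/n,1]$ if and only if $d=1$ or $s\le2d/(d-1)$. The loss is caused by its two corners, since smoothing them removes it.

The effect is present even in linear regression. If $d\ge2$, $S=1$ and $g_0$ is linear, the approximation term drops out of the proof. A smooth score then has risk $O(1/n+\eta^2)$, whereas the Huber score has worst-case risk at least $a\eta^{4/(d+1)}$. Both have bounded influence. The mechanism is related to the gap between box discrepancy and isotropic discrepancy [13].

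## 5. Adaptation

### 5.1. An estimator that uses neither $s$ nor $\eta$

A rule that selects $S$ from the data may mistake stripes for signal. Real stripes, however, increase the dispersion of the responses, and a Kolmogorov neighborhood can change that dispersion by only $O(\eta)$. This gives a budget for the squared norm of the fit.

With $b=M+1$, define
$$u_1(y)=e^{-(y-b)^2/6},\qquad u_2(y)=\tfrac{3\sqrt2}{4}e^{-(y-b)^2/2},\qquad \mu(t)=\tfrac{\sqrt3}{2}e^{-(t-b)^2/8}.$$
Gaussian integration gives
$$Eu_1(t+\epsilon)=\mu(t),\qquad Eu_2(t+\epsilon)=\mu(t)^2. \tag{5.1}$$
Moreover, $\mu'$ is bounded away from zero on $[-M,M]$.

Let $S_k=2^{kd}$ for $0\le k\le\log_2N$. Let $\Pi_k$ be the orthogonal projection on $\mathcal G_{S_k}$ for $\langle\cdot,\cdot\rangle_n$, with $\Pi_{-1}=0$. Put $U=(u_1(y_i))_i$ and $\hat\beta_k=(\Pi_k-\Pi_{k-1})U$. The estimator is computed as follows.

1. Set $\lambda_n=8(\log n/n)^{1/2}$ and $\hat B=n^{-1}\sum_iu_2(y_i)+\lambda_n$.
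2. Let $\hat k$ be the first level with $\|\Pi_{\hat k}U\|_n^2>\hat B$. Set $\tilde f=\Pi_{\hat k-1}U+\theta\hat\beta_{\hat k}$, where $\theta\in[0,1)$ makes $\|\tilde f\|_n^2=\hat B$. If there is no such level, set $\hat k=\infty$ and $\tilde f=U$.
3. Delete each block $(\Pi_k-\Pi_{k-1})\tilde f$ whose squared norm is at most $72r^dS_k/n$. Call the result $\hat f$.
4. Clip $\hat f$ to $[\mu(-M),\mu(M)]$ and apply $\mu^{-1}$. Call the result $\hat g^{\rm ad}$.

Step 2 is a discrepancy principle. Blanchard et al. [1] also follow such a rule by a second selection step, for uncontaminated data. Step 3 is the levelwise thresholding of Kerkyacharian et al. [9].

**Theorem 3.** *For every $s\in(0,r]$ and $\eta\in[0,1]$,*
$$R_n(\hat g^{\rm ad};s,\eta)\le C\{\rho_n(s,\eta)+\eta+(\log n/n)^{1/2}\}.$$
*There is $a>0$ such that $R_n(\hat g^{\rm ad};s,\eta)\le C\rho_n(s,\eta)$ whenever $\eta\le a\eta_n^*$. For $\eta=0$, the constant $C$ can be chosen independently of $s$.*

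In particular, $\hat g^{\rm ad}$ is minimax at every radius if $s<d/2$. It is also minimax for all $s\le d$ once $\eta\ge(\log n/n)^{1/2}$.

### 5.2. The price of adaptation

**Definition 2** (Adaptation on clean data). *An estimator is adaptive on clean data if there is a constant $C_0$ such that, for all large $n$, $R_n(\hat g;s,0)\le C_0n^{-2s/(2s+d)}$ for every $s\in[d/4,d]$.*

The estimator $\hat g^{\rm ad}$ has this property. For any estimator, let $R_n^0(\eta)=\sup_{P\in\mathcal V_\eta(0)}E_P\|\hat g\|_n^2$ be its risk at the zero function. This is a lower bound on $R_n(\hat g;s,\eta)$ for every $s$.

**Theorem 4.** *Let $\hat g$ be adaptive on clean data and let $\varepsilon>0$. There are constants $A,a>0$, depending also on $\varepsilon$ and $C_0$, such that:*

*(a) $R_n^0(\eta)\ge n^{-1/2-\varepsilon}$ for $\eta\ge A\eta_n^*$;*

*(b) $R_n^0(\eta)\ge a\{\eta+(\log n/n)^{1/2}\}$ for $n^{-3/4+\varepsilon}\le\eta\le1$.*

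If $s>d/2$, then $\rho_n(s,A\eta_n^*)$ is smaller than $n^{-1/2}$ by a power of $n$. So part (a) shows that the threshold in Theorem 3 is sharp up to a constant. Part (b), with Theorems 1 and 3, gives the last row of the table. The change of measure in the proof follows Brown and Low [3]. The floor near $n^{-1/4}$ for the error resembles that for confidence balls in Li [10].

## 6. Application to the semiparametric factor model

Consider the model of Park et al. [14] used in [2],
$$y_{t,j}=m_0(\xi_j)+\sum_{l=1}^LZ_{t,l}\,m_l(\xi_j)+\epsilon_{t,j},\qquad t\le T,\ j\le J.$$
We assume that the voxels $\xi_j$ form our grid, $L$ is fixed, $m_l\in\mathcal H^s$, the factors are non-random with $|Z_{t,l}|\le1$, and the reference errors are standard normal. The observations are independent, and each scan $t$ lies within Kolmogorov distance $\eta$ of its reference law. The loss is the squared error of the fitted signal, averaged over $t$ and $j$.

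**Corollary 1.** *Let $J^{-(s+d)/(2s+d)}\le\eta\le1$. Uniformly in $T$, the minimax risk has order $\eta^{2s/(s+d)}$. Any unconstrained minimizer of the Huber criterion (2.2) of [2], with fixed $c$ and a basis whose span contains the constants, has maximum risk at least $a\eta^{4/(d+1)}$.*

*Some comments.* (1) In this range of radii, neither the factor structure nor additional scans improve the worst-case rate.

(2) For fMRI volumes, $d=3$. The worst-case error of the Huber estimator is then at least of order $\sqrt\eta$, however smooth the loadings are.

## 7. Conclusion and outlook

On joint Kolmogorov neighborhoods, a bounded score does not by itself ensure the best accuracy. The sieve must be kept small and, for smooth signals in two or more dimensions, the corners of the Huber score must be smoothed. Selecting the sieve from the data carries a further cost, which starts at radius $(n^3\log n)^{-1/4}$ when $s>d/2$.

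Some questions remain open. Our results assume a regular grid and normal reference errors of known variance; Appendix B shows that the bound of Theorem 3 cannot extend to unknown symmetric error laws. Between $A\eta_n^*$ and $n^{-3/4+\varepsilon}$, we determine the adaptive risk only up to an arbitrarily small power of $n$. Finally, we have not found the rate in the factor model for radii below those of Corollary 1.

## Appendix A: Proofs of the results

*Proof of Lemma 1.* The fundamental theorem of calculus, applied in each coordinate, gives for $x\in Q$
$$v(x)=\sum_\alpha(-1)^{|\alpha|}\int_{Q_\alpha}1\{x\le t\}\,\partial^\alpha v(t)\,dt.$$
Take $x=x_i$, multiply by $z_i/n$ and sum over $x_i\in Q$. □

*Proof of Lemma 2.* Along each grid line, $g$ has period $p=N/m\ge4$. Its values over one period are the same on all lines and are symmetric about zero. This gives $\|g\|_n^2=h^2/2$. Its derivatives of order $j$ are bounded by $h(2\pi m)^j$, and their $\vartheta$-Hölder constants by $2dh(2\pi m)^{j+\vartheta}$. This proves (a).

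For a function $H$, let $\bar H$ be the grid average of $H\circ g$. The sum of $H\circ g-\bar H$ over $p$ consecutive points of any grid line is zero. Removing complete periods, one coordinate at a time, reduces any box to one with fewer than $p$ points per side. Hence
$$\|H\circ g-\bar H\|_*\le m^{-d}\max_i|H\{g(x_i)\}-\bar H|. \tag{A.1}$$
For $H(u)=\Phi(t-u)-\Phi(t+u)$, oddness gives $\bar H=0$. For $H(u)=\Phi(t-u)-\Phi(t)$, Taylor's formula gives $|\bar H|\le Ch^2$. In both cases $|H(u)|\le C|u|$, which proves (b).

For (c), let $y_i$ have density $q_{g(x_i)}$ under $\tilde P$, where $q_u(y)=\phi(y)\{1+\tanh(uy)\}$. The function $H(u)=\int_{-\infty}^t\phi(y)\tanh(uy)\,dy$ is odd and bounded by $|u|$. So (A.1) gives the bound on $d_K$.

Next, $\phi(y-u)=q_u(y)e^{-u^2/2}\cosh(uy)$, and $q_u$ integrates even functions as $\phi$ does. Since $1/\cosh x\le1-x^2/2+x^4/4$,
$$\int\frac{q_u(y)^2}{\phi(y-u)}dy=e^{u^2/2}E\frac1{\cosh(u\epsilon)}\le e^{3u^4/4},$$
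$$\int\frac{\phi(y-u)^2}{q_u(y)}dy=e^{-u^2}E\cosh^2(u\epsilon)=\cosh(u^2)\le e^{u^4/2}.$$
Multiply over $i$ and apply the Cauchy–Schwarz inequality. □

*Proof of Lemma 3.* Let $\chi$ have continuous integrable derivatives of orders $1,\dots,d+1$. Integration by parts gives
$$T(\chi)=-\int\frac Sn\sum_{x_i\in Q}w(x_i)\,\chi'\{t-v(x_i)\}\,(F_i-F_i^0)(t)\,dt.$$
By the chain rule,
$$|\partial^\alpha[w\,\chi'(t-v)]|\le C\ell^{-|\alpha|}\sum_{j=0}^d\omega^j|\chi^{(j+1)}(t-v)|.$$
Apply Lemma 1 and (3.3) for each $t$, and then integrate in $t$. This yields
$$|T(\chi)|\le CS\eta\sum_{j=0}^d\omega^j\|\chi^{(j+1)}\|_{L_1}, \tag{A.2}$$
which settles the case of a smooth score.

For the Huber score, we may assume $\eta>0$. Put $\sigma=(S\eta\omega^d)^{1/(d+1)}\le1$. Let $\tilde\psi$ be the convolution of $\psi_c$ with a fixed smooth symmetric density, rescaled to have support $[-\sigma,\sigma]$. Then $\|\tilde\psi'\|_{L_1}=2c$ and $\|\tilde\psi^{(j+1)}\|_{L_1}\le C\sigma^{1-j}$ for $j\ge1$. By (A.2),
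$$|T(\tilde\psi)|\le CS\eta(1+\omega^d\sigma^{1-d})=C(S\eta+\sigma^2).$$

The difference $\psi_c-\tilde\psi$ is bounded by $\sigma$ and vanishes at distance more than $\sigma$ from $\pm c$. So $|\psi_c-\tilde\psi|\le\sigma\chi$, where $\chi$ is a sum of two smooth non-negative bumps of width $O(\sigma)$ with $\|\chi^{(j+1)}\|_{L_1}\le C\sigma^{-j}$. The cell average of $E\chi\{y_i-v(x_i)\}$ is at most $C\sigma$ under the reference law. By (A.2) with $w=1$, it is at most $C\sigma+CS\eta(1+\omega^d\sigma^{-d})$ under $P$. Hence $|T(\psi_c-\tilde\psi)|\le C(S\eta+\sigma^2)$. □

*Proof of Theorems 1(a) and 2(a).* If $S\eta>1$, clipping makes the bounds trivial. Otherwise, fix a cell $Q$. Let $\hat v$ be the unclipped fit on $Q$ and let $v^*$ be as in (3.2). Put $\tau=\min(1,\|\hat v-v^*\|_Q)$.

If $\tau>0$, let $w=(\hat v-v^*)/\|\hat v-v^*\|_Q$, represented as in (3.1), and let $v=v^*+\tau w$. The criterion is convex on the segment from $v^*$ to $\hat v$ and is minimal at $\hat v$. Therefore
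$$0\le\frac Sn\sum_{x_i\in Q}w(x_i)\,\psi\{y_i-v(x_i)\}. \tag{A.3}$$
We split the right side into a sampling error, a mean under the reference law, and $T(\psi)$.

Let $Z_Q$ be the largest absolute deviation of this sum from its mean under $P$, over all fixed $w$ with $\|w\|_Q=1$ and all $\tau\in[0,1]$. The index set is bounded, of dimension at most $r^d+1$. The summands are independent, bounded and Lipschitz in the index. Hoeffding's inequality and chaining [17, Section 2.2] give $EZ_Q^2\le CS/n$.

The function $\bar\psi(t)=E\psi(\epsilon+t)$ is odd, with a bounded, continuous and positive derivative. Since $|w|\le C$, the mean under the reference law is
$$\frac Sn\sum_{x_i\in Q}w(x_i)\,\bar\psi\{(g_0-v^*-\tau w)(x_i)\}\le-a\tau+C\ell^s.$$

Lemma 3 applies with $\omega=(\ell+\tau)/2$. For a smooth score, (A.3) thus gives
$$\tau\le C(\ell^s+S\eta+Z_Q). \tag{A.4}$$
For the Huber score, note that $S\eta\omega^d\le\eta+S\eta\tau^d$. By Young's inequality, for every $\varepsilon>0$,
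$$(S\eta\tau^d)^{2/(d+1)}\le(S\eta\tau^d)^{1/(d+1)}\le\varepsilon\tau+C_\varepsilon S\eta.$$
Taking $\varepsilon$ small gives (A.4) with the additional term $C\eta^{2/(d+1)}$.

Finally, clipping ensures $\|\hat g_S-g_0\|_Q\le C(\tau+\ell^s)$. Square, take expectations and average over the cells. □

*Proof of Theorem 1(b).* The term $n^{-2s/(2s+d)}$ is the classical lower bound under the reference model (Stone [15], Tsybakov [16]). We may therefore assume that $\eta^{2s/(s+d)}$ is the larger term.

Take a power of two $m\asymp\eta^{-1/(s+d)}$. Then $m\le Cn^{1/(2s+d)}\le N/4$. Let $h=am^{-s}$ with $a$ small. By Lemma 2, $\pm g\in\mathcal H^s$ and $P_g\in\mathcal V_\eta(g)\cap\mathcal V_\eta(-g)$. Since $\|\hat g-g\|_n^2+\|\hat g+g\|_n^2\ge2\|g\|_n^2=h^2$, the risk is at least $h^2/2$. □

*Proof of Theorem 2(b).* Let $g_0(x)=\kappa(x^{(1)}+\dots+x^{(d)})$ with $\kappa=M/(2d)$. Then $g_0\in\mathcal H^s$ and $|g_0|\le M/2$. For a positive integer $j$, put $\sigma=\kappa j/N$, and suppose $\sigma\le\min(c,1)$. Let $\Theta\ge0$ be a non-zero smooth function supported in $[-1,0]$, and define
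$$D(e)=\sigma\sum_{l=0}^d(-1)^l\binom dl\Theta\Big(\frac{e-c}{\sigma}-l\Big).$$
The support of $D$ lies in $[0,c+d]$. Multiplying $\Theta$ by a small constant, independent of $\sigma$, ensures $|D'|\le\phi/2$. Let the errors $e_i=y_i-g_0(x_i)$ be i.i.d. with distribution function $\Phi+D$.

Increasing one coordinate of $x$ by $j/N$ increases $g_0$ by $\sigma$. Hence $x\mapsto D\{t-g_0(x)\}$ is a mixed difference of $\sigma\Theta[\{t-c-g_0(x)\}/\sigma]$, with one step of length $j/N$ in each coordinate. Its sum over a box telescopes and leaves at most $(2j)^d$ terms. Thus
$$d_K(P,P_{g_0})\le C\sigma(2j/N)^d\le C\sigma^{d+1}.$$
Since $\eta\ge1/n$, we have $N\eta^{1/(d+1)}\to\infty$. We can therefore choose $j$ so that $\sigma\asymp\eta^{1/(d+1)}$ and $P\in\mathcal V_\eta(g_0)$.

Only the term $l=0$ of $D$ is non-zero on $[-c,c]$, so
$$E\psi_c(e_i)=-\int_{-c}^cD=-\sigma^2\int\Theta.$$
Closure under addition of constants implies $\sum_i\psi_c\{y_i-\hat g(x_i)\}=0$. Let $\check g$ be the clipped version of $\hat g$. Because $|g_0|\le M/2$,
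$$\Big|\frac1n\sum_i\psi_c(e_i)\Big|\le\frac1n\sum_i\min\{2c,|\hat g-g_0|(x_i)\}\le C\|\check g-g_0\|_n\le C\|\hat g-g_0\|_n.$$
Taking expectations and applying Jensen's inequality gives a risk of at least $a\sigma^4$. □

*Proof of Theorem 3.* We drop the subscript from norms and inner products, and write $\rho=\rho_n(s,\eta)$ and $\lambda=\lambda_n$. The function $f_0=\mu\circ g_0$ lies in an $s$-Hölder ball of radius $C$, so $\|f_0-\Pi_kf_0\|\le CS_k^{-s/d}$. Step 4 of the estimator is Lipschitz and has bounded output. It therefore suffices to bound $\|\hat f-f_0\|^2$ on an event of probability $1-O(1/n)$.

*Step 1: the effect of contamination.* Write $U=f_0+z+\xi$, where $z=E_PU-f_0$. Let $\beta_k,\zeta_k,\xi_k$ be the blocks of $f_0,z,\xi$. By (5.1), (3.3) and integration by parts, $\|z\|_*\le C\eta$. For $v\in\mathcal G_{S_k}$, Lemma 1 and (3.1) give
$$|\langle z,v\rangle|\le C\eta\sum_Q\|v\|_Q\le C\eta S_k\|v\|.$$
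Hence $\|\zeta_k\|\le\|\Pi_kz\|\le CS_k\eta$.

Let $k_*$ be a level satisfying (4.1), and put $\Pi_*=\Pi_{k_*}$ and $\mathcal E=\|\Pi_*U-f_0\|^2$. Since $E\|\Pi_k\xi\|^2\le r^dS_k/n$, we have $E\mathcal E\le C\rho$. We claim that
$$|\langle z,\Pi_kf_0\rangle|\le C(\eta+\rho),\qquad k\le k_*. \tag{A.5}$$

If $s<d$, summing over the blocks bounds the left side by
$$C\eta\sum_{j\le k_*}S_j^{1-s/d}\le C\eta^{2s/(s+d)}.$$
If $s\ge d$, Lemma 1 on the unit cube gives $|\langle z,f_0\rangle|\le C\eta$. On each cell of side $\ell$, let $e$ be the remainder of the Taylor expansion of $f_0$ of degree $d-1$. Then $\ell^{|\alpha|}|\partial^\alpha e|\le C\ell^d$, and (3.1) gives the same bound for $\Pi_ke$. Since $f_0-\Pi_kf_0=e-\Pi_ke$, Lemma 1 yields $|\langle z,f_0-\Pi_kf_0\rangle|\le C\eta S_k\ell^d=C\eta$. This proves (A.5).

*Step 2: a good event.* By Hoeffding's inequality, with probability $1-O(1/n)$ we have $|\langle\xi,\Pi_kf_0\rangle|\le\lambda/8$ for all $k$, and $\hat B$ is within $\lambda/4$ of its mean. By (5.1), this mean is $\|f_0\|^2+\lambda+O(\eta)$. Put $X_k=\langle U-f_0,\Pi_kf_0\rangle$. On this event,
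$$\tfrac34\lambda-C\eta\le\hat B-\|f_0\|^2\le\tfrac54\lambda+C\eta,\qquad 2|X_k|\le\tfrac14\lambda+C(\eta+\rho)\quad(k\le k_*). \tag{A.6}$$
We work on this event from now on.

*Step 3: the budget.* We show that
$$\|\Pi_*\tilde f-f_0\|^2\le4\mathcal E+C\rho+(C\eta-\lambda)_+,\qquad \|(I-\Pi_*)\tilde f\|^2\le C(\rho+\eta+\lambda). \tag{A.7}$$

Suppose first that $\hat k>k_*$. Then $\Pi_*\tilde f=\Pi_*U$, which gives the first bound. Also $\|\Pi_*U\|^2\ge\|\Pi_*f_0\|^2+2X_{k_*}$, so
$$\|(I-\Pi_*)\tilde f\|^2\le\hat B-\|\Pi_*U\|^2\le\hat B-\|f_0\|^2+\|f_0-\Pi_*f_0\|^2-2X_{k_*}.$$
The second bound follows from (A.6).

Suppose next that $\hat k\le k_*$. Then $(I-\Pi_*)\tilde f=0$. Put $\bar f=\Pi_{\hat k-1}f_0+\theta\beta_{\hat k}$. We have
$$\|\tilde f-\bar f\|^2\le\mathcal E,\qquad\langle\tilde f-\bar f,\bar f\rangle=(1-\theta^2)X_{\hat k-1}+\theta^2X_{\hat k}.$$
Using $(1-\theta)^2\le1-\theta^2$, the identity $\|\tilde f\|^2=\hat B$ and (A.6), we obtain
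$$\begin{aligned}\|f_0-\bar f\|^2&\le\|f_0\|^2-\|\bar f\|^2\\&=\|f_0\|^2-\hat B+2\langle\tilde f-\bar f,\bar f\rangle+\|\tilde f-\bar f\|^2\\&\le\mathcal E+C(\eta+\rho)-\lambda/2.\end{aligned}$$
This proves (A.7).

Thresholding changes $\Pi_*\tilde f$ by a vector of squared norm at most $\sum_{k\le k_*}72r^dS_k/n\le C\rho$. It can only reduce the norm of $(I-\Pi_*)\tilde f$. The first assertion of the theorem follows.

*Step 4: small radii.* Let $\eta\le a\eta_n^*$. For small $a$, we have $\eta\le\lambda$, and the term $(C\eta-\lambda)_+$ vanishes. If $\rho\ge\lambda$, the first assertion already suffices. Otherwise, it remains to bound the retained blocks with $k>k_*$.

By (A.7), each such block has squared norm at most $C\lambda$. It exceeds its threshold, so $S_k\le Cn\lambda$. Since $n^2\lambda\eta^2\le8a^2$, for small $a$ we get
$$\|\zeta_k\|^2\le CS_k^2\eta^2\le Ca^2S_k/n\le8r^dS_k/n.$$
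A retained block also satisfies $\|\hat\beta_k\|^2>72r^dS_k/n$. Thus $\|\zeta_k\|\le\|\hat\beta_k\|/3$, and hence $\|\hat\beta_k\|\le3\max(\|\beta_k\|,\|\xi_k\|)$. Consequently,
$$\|(I-\Pi_*)\hat f\|^2\le9\|f_0-\Pi_*f_0\|^2+9\sum_k\|\xi_k\|^2\,1\{n\|\xi_k\|^2>8r^dS_k\}.$$
A $1/2$-net of the unit sphere of the block, together with Hoeffding's inequality, gives
$$P(n\|\xi_k\|^2>t)\le5^{r^dS_k}e^{-t/2}\le e^{-t/4}\qquad(t\ge8r^dS_k).$$
The last sum therefore has expectation $O(1/n)$, which proves the second assertion.

If $\eta=0$, then $z=0$ and (A.5) is trivial. All the remaining constants are uniform in $s\le r$. □

*Proof of Theorem 4.* For the stripes $g$ of Lemma 2, let $\mathcal A=\{\|\hat g-g\|_n\le\|g\|_n/2\}$. On $\mathcal A$, we have $\|\hat g\|_n^2\ge h^2/8$. If $g\in\mathcal H^{s'}$ with $s'\in[d/4,d]$, Markov's inequality gives
$$P_g(\mathcal A^c)\le8C_0h^{-2}n^{-2s'/(2s'+d)}. \tag{A.8}$$

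(a) Let $B\ge1$ and $\nu>0$ be constants, chosen below. Take the largest power of two $m$ with $m^d\le\nu(n\log n)^{1/2}$, and put $h^2=Bm^d/n$. Define $s'$ by $h=a_0m^{-s'}$. Then $g\in\mathcal H^{s'}$, and $s'\to d/2$. For large $n$, the exponent $\vartheta=2s'/(2s'+d)$ is at least $1/3$, and
$$n^{-\vartheta}=(m^{-2s'})^{1-\vartheta}(m^d/n)^\vartheta\le\max(1,a_0^{-2})\,h^2B^{-1/3}.$$
Choose $B$ so that (A.8) gives $P_g(\mathcal A)\ge1/2$. Then choose $\nu$ so that $nh^4\le B^2\nu^2\log n\le(\varepsilon/2)\log n$.

By Lemma 2(c), $\tilde P(\mathcal A)\ge n^{-\varepsilon/2}/4$ and
$$d_K(\tilde P,P_0)\le Chm^{-d}=C\{B/(nm^d)\}^{1/2}\le A\eta_n^*$$
for a suitable $A$. The risk under $\tilde P$ is at least $h^2n^{-\varepsilon/2}/32\ge n^{-1/2-\varepsilon}$.

(b) Fix $s'\in(d/2,d]$ with $(s'+d)/(4s')>3/4-\varepsilon$. Write $2s'/(2s'+d)=1/2+\delta$, where $\delta>0$. Given $h\in[n^{-1/4},a_0]$, take the largest power of two $m$ with $h\le a_0m^{-s'}$. Then $m^d\le Cn^{1/2}$, so Lemma 2 applies. Moreover, $hm^{-d}\le Ch^{1+d/s'}$, and (A.8) gives $P_g(\mathcal A^c)\le Cn^{-\delta}$.

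First take $h^4=\delta\log n/(2n)$. Then $d_K(\tilde P,P_0)\le n^{-3/4+\varepsilon}$ and $\tilde P(\mathcal A^c)^2\le Cn^{-\delta/2}$. Hence $R_n^0(\eta)\ge a(\log n/n)^{1/2}$.

If $\eta\ge(\log n/n)^{1/2}$, take instead $h=a\sqrt\eta$ with $a$ small. Since $s'\le d$, Lemma 2(b) gives $d_K(P_g,P_0)\le Ch^2\le\eta$. The risk under $P_g$ shows that $R_n^0(\eta)\ge h^2/16$. Together, the two bounds prove (b). □

*Proof of Corollary 1.* The signal in each scan lies in a Hölder ball of radius $(L+1)M$. Applying Theorem 1(a) scan by scan gives the upper bound, since $\eta^{2s/(s+d)}\ge J^{-2s/(2s+d)}$.

For the lower bounds, take $m_1,\dots,m_L$ constant, so that the scans differ only by shifts of the response. Choose $m_0$ and the contamination in every scan as in the proofs of Theorems 1(b) and 2(b). Shifts do not change Kolmogorov distances. The sieve of [2] is closed under addition of constants, through $m_0$. Both arguments therefore apply after averaging over $t$. □

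## Appendix B: The role of the reference error law

Suppose that the reference errors are only known to be symmetric. Let $\hat g$ attain the clean-data rate on $\mathcal H^{s'}$ under standard normal errors, for some $s'\le r$. Take the stripes of Lemma 2 with $m\asymp\eta^{-1/(s'+d)}$ and $h=am^{-s'}$, and put
$$F^0(t)=\frac1n\sum_i\Phi\{t-g(x_i)\}.$$
This is a symmetric distribution function. By (A.1), for small $a$ the law $P_g$ lies within distance $\eta$ of the model with zero regression function and error law $F^0$.

Assume that $\eta^{2s'/(s'+d)}$ exceeds a large multiple of $n^{-2s'/(2s'+d)}$. Markov's inequality then gives $\|\hat g\|_n^2\ge h^2/8$ with $P_g$-probability at least $1/2$. So the risk at the zero function is at least of order $\eta^{2s'/(s'+d)}$, which is the minimax rate of the rough class $\mathcal H^{s'}$. Additional smoothness of the true signal brings no gain.

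## References

[1] Blanchard, G., Hoffmann, M. and Reiß, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electronic Journal of Statistics*, 12:3204–3231.

[2] Bodelet, J. and La Vecchia, D. (2022). Robust sieve M-estimation with an application to dimensionality reduction. *Electronic Journal of Statistics*, 16:3996–4030.

[3] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics*, 24:2524–2535.

[4] Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's ε-contamination model. *Electronic Journal of Statistics*, 10:3752–3774.

[5] Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *The Annals of Statistics*, 16:552–586.

[6] Du, S. S., Wang, Y., Balakrishnan, S., Ravikumar, P. and Singh, A. (2018). Robust nonparametric regression under Huber's ε-contamination model. arXiv:1805.10406.

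[7] Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley.

[8] Jain, A., Orlitsky, A. and Ravindrakumar, V. (2022). Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453.

[9] Kerkyacharian, G., Picard, D. and Tribouley, K. (1996). $L^p$ adaptive density estimation. *Bernoulli*, 2:229–247.

[10] Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *The Annals of Statistics*, 17:1001–1008.

[11] Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

[12] Liu, H. and Gao, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. *Electronic Journal of Statistics*, 13:3613–3653.

[13] Niederreiter, H. (1992). *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM.

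[14] Park, B. U., Mammen, E., Härdle, W. and Borak, S. (2009). Time series modelling with semiparametric factor dynamics. *Journal of the American Statistical Association*, 104:284–298.

[15] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10:1040–1053.

[16] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[17] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[18] Zhao, P. and Wan, Z. (2024). Robust nonparametric regression under poisoning attack. *Proceedings of the AAAI Conference on Artificial Intelligence*, 38.
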